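\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}

\begin{document}

\title{\textbf{Annealed nonmonotone line search methods for weakly convex multiobjective optimization problems with H\"older continuous gradients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the complexity analysis of nonmonotone line searches, the terms $\nu_k$ that relax the Armijo condition are usually treated as errors. In this work we ask whether they can lower the order of the complexity, and we show that they can when the objectives are weakly convex. Let $\theta\in(0,1]$ be the smallest H\"older exponent of the gradients. For summable $\{\nu_k\}$, Pinheiro and Grapiglia (Comput. Appl. Math. 44: 56, 2025) proved that $\bigO(\epsilon^{-(1+1/\theta)})$ iterations suffice to find an $\epsilon$-approximate Pareto critical point. We show that this bound is sharp, even for a convex function of two variables. We then propose a line search in which $\nu_k$ starts large and is reduced in stages. It uses no problem constants and needs $\bigO(\epsilon^{-4/(1+\theta)})$ iterations, so the exponent stays below $4$ as $\theta\to0$. Its output is no worse than the starting point in any objective. An accelerated variant needs $\bigO(\epsilon^{-4(1+\theta)/(1+3\theta)})$ evaluations, and we prove that no deterministic first-order method with the same guarantees has a better order.
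\\[2mm]
{\bf Keywords:} Multiobjective optimization; Nonmonotone line searches; Weak convexity; Universal methods; Lower complexity bounds
\end{abstract}

\section{Introduction}
\subsection*{Motivation}

We consider the simultaneous minimization of $f_1,\ldots,f_m$ over a closed convex set, where $\nabla f_i$ is H\"older continuous with exponent $\theta_i\in(0,1]$. Let $\theta=\min_i\theta_i$. Pinheiro and Grapiglia \cite{PG} studied a line search method in which the Armijo condition may be violated by an amount $\nu_k$ at iteration $k$. Their scheme covers instances of the monotone method in \cite{DI} and of the average-type methods in \cite{FS,MFY}, as well as a multiobjective version of the Metropolis-based rule in \cite{GS}. When $\{\nu_k\}$ is summable, it finds an $\epsilon$-approximate Pareto critical point in $\bigO(\epsilon^{-(1+1/\theta)})$ iterations without knowing the H\"older parameters. The same order was obtained earlier for $m=1$ \cite{Y}, and later for proximal methods by Amaral, Assun\c{c}\~ao and Souza \cite{AAS} and by Miyazaki, Ito and Yagishita \cite{MIY}. For convex objectives, \cite{MIY} also gives a bound that reads $\bigO(\epsilon^{-1/\theta})$ in the present notation.

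The bound in \cite{PG} is best when $\nu_k=0$, so it gives no reason to relax the Armijo condition. This suggests a question: \emph{can a choice of $\{\nu_k\}$ make the line search faster, in the worst case, than its monotone version?} We answer it for weakly convex objectives. On a bounded set, these include the sum of any function with Lipschitz continuous gradient and a convex term such as $\|Ax-b\|_p^p$ with $1<p<2$. The results are the following.
\begin{itemize}
\item[(i)] A line search whose relaxation term starts at the order $\epsilon^2$ and is then cooled in stages needs $\bigO(\epsilon^{-4/(1+\theta)})$ iterations (Theorem \ref{thm:ls}). This exponent is below $1+1/\theta$ for every $\theta<1$. For $\theta<1/3$ it is also below the exponent obtained in \cite{MIY} under convexity.
\item[(ii)] Large relaxation terms are necessary for this gain. Backtracking steepest descent with $\sum_k\nu_k\le S$ may need a multiple of $(1+S)^{-1/\theta}\epsilon^{-(1+1/\theta)}$ iterations, however the $\nu_k$ are chosen (Theorem \ref{thm:budget}).
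\item[(iii)] For deterministic first-order methods, the exact order of the complexity of finding an $\epsilon$-approximate Pareto critical point that is no worse than the starting point is $\epsilon^{-4(1+\theta)/(1+3\theta)}$ (Theorems \ref{thm:acc} and \ref{thm:oracle}).
\end{itemize}
For one objective and no constraints, each stage of the method in (i) is a run of the method of \cite{PG}. In general we also modify the subproblem, using the max-type model of \cite[Section 2.3]{Nbook}.

Several of our ingredients are known. Nesterov \cite{N} used an additive slack in the line search to treat convex functions with H\"older continuous gradients. For Lipschitz weakly convex functions, Davis and Grimmer \cite{DG} and Davis and Drusvyatskiy \cite{DD} obtained $\bigO(\epsilon^{-4})$ bounds for reaching a point within distance $\bigO(\epsilon)$ of an $\epsilon$-stationary point. In the H\"older setting, such a guarantee bounds the gradient at the computed point only by $\bigO(\epsilon^\theta)$, so a direct conversion multiplies the exponent by $1/\theta$. The cooling stages remove this loss. They are related in spirit to the multistage regularization in \cite{AZ,LOZ}. Our progress test is modelled on Ekeland's variational principle \cite{E}, and the rule that ends a stage resembles the path-based rule of Goffin and Kiwiel \cite{GK}. We are not aware of earlier results of the form (i)--(iii) for $\theta\in(0,1)$, even when $m=1$.

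\subsection*{Contents}
Section \ref{sec:prob} states the problem and the assumptions. Section \ref{sec:gen} presents a general annealing scheme. Section \ref{sec:part} analyses two instances of it, the line search method and its accelerated variant. The lower bounds are proved in Section \ref{sec:low}.

\subsection*{Notations}
We write $I=\{1,\ldots,m\}$ and use the Euclidean norm. Inequalities between vectors are componentwise. An \emph{evaluation} returns the values and gradients of all objectives at one point. Constants in $\bigO(\cdot)$ do not depend on $\epsilon$ or on the number of variables.

\section{Problem Definition and Auxiliary Results}\label{sec:prob}

Let $\Omega\subset\R^n$ be closed and convex, let $x_0\in\Omega$, and consider the problem
\[
\min\ F(x)=(f_1(x),\ldots,f_m(x))^T\quad\text{s.t.}\quad x\in\Omega,
\]
where $F$ is continuously differentiable. We assume the following for each $i\in I$.

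\medskip
\noindent\textbf{A1} $\|\nabla f_i(x)-\nabla f_i(y)\|\le H_i\|x-y\|^{\theta_i}$ for all $x,y\in\Omega$, with $\theta_i\in(0,1]$.

\noindent\textbf{A2} $f_i^*=\inf_{\Omega}f_i$ is finite.

\noindent\textbf{A3} $f_i+\frac{\mu}{2}\|\cdot\|^2$ is convex on $\Omega$, for some $\mu>0$.
\medskip

\noindent We set $\theta=\min_i\theta_i$, $H=\max\{1,H_1,\ldots,H_m\}$ and $\Delta=\min_i\{f_i(x_0)-f_i^*\}$. As in \cite{PG}, criticality is measured by the norm of
\[
s(x)=\arg\min_{d\in\Omega-x}\ \max_{i\in I}\nabla f_i(x)^Td+\tfrac12\|d\|^2 .
\]
On the segment $\{ts(x):t\in[0,1]\}$ this objective is minimized at $t=1$. Hence
\begin{equation}\label{eq:s}
\nabla f_i(x)^Ts(x)\le-\|s(x)\|^2\quad\text{for all } i\in I.
\end{equation}
When $\Omega=\R^n$, the vector $-s(x)$ is the element of least norm in the convex hull of the gradients $\nabla f_i(x)$. Our goal is to find $x\in\Omega$ with
\begin{equation}\label{eq:goal}
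\|s(x)\|\le\epsilon\quad\text{and}\quad F(x)\le F(x_0).
\end{equation}

We use the following merit function and its convex model at $x$:
\[
\Phi(u)=\max_{i\in I}\{f_i(u)-f_i(x_0)\},\qquad
\Phi_x(u)=\max_{i\in I}\{f_i(x)-f_i(x_0)+\nabla f_i(x)^T(u-x)\}.
\]
Then $\Phi(x_0)=0$, $\Phi\ge-\Delta$ on $\Omega$, and $\Phi+\frac\mu2\|\cdot\|^2$ is convex on $\Omega$. By A1 and A3,
\begin{equation}\label{eq:model}
-\frac{\mu}{2}\|u-x\|^2\le\Phi(u)-\Phi_x(u)\le H\max_{i\in I}\|u-x\|^{1+\theta_i}\quad\text{for all }x,u\in\Omega .
\end{equation}

\begin{definition}
Given $\eta,r>0$, a point $a\in\Omega$ is $(\eta,r)$-flat if $\Phi(u)\ge\Phi(a)-\eta r$ for all $u\in\Omega$ with $\|u-a\|\le r$.
\end{definition}

The next lemma shows that flatness at a small radius implies approximate criticality.

\begin{lemma}\label{lem:flat}
Suppose that A1 holds, $0<r\le\epsilon\le1$ and $Hr^\theta\le\epsilon/2$. If $a$ is $(\epsilon/2,r)$-flat, then $\|s(a)\|\le\epsilon$.
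\end{lemma}
\begin{proof}
Otherwise $u=a+rs(a)/\|s(a)\|$ belongs to $\Omega$. By \eqref{eq:s} and \eqref{eq:model},
\[
\Phi(u)\le\Phi(a)-r\|s(a)\|+Hr^{1+\theta}<\Phi(a)-\epsilon r/2,
\]
which contradicts flatness.
\end{proof}

We also need a form of Lemma 2 in \cite{N}.

\begin{lemma}\label{lem:young}
Let $M,\nu,\alpha>0$ and $\vartheta\in(0,1]$. If $2\alpha\le M^{-\frac{2}{1+\vartheta}}\nu^{\frac{1-\vartheta}{1+\vartheta}}$, then $Md^{1+\vartheta}\le\frac{d^2}{2\alpha}+\nu$ for all $d\ge0$.
\end{lemma}
\begin{proof}
We have $\frac{d^2}{2\alpha}+\nu\ge\bigl(\frac{d^2}{2\alpha}\bigr)^{\frac{1+\vartheta}{2}}\nu^{\frac{1-\vartheta}{2}}\ge Md^{1+\vartheta}$.
\end{proof}

\section{A General Annealing Scheme}\label{sec:gen}

The scheme calls an inner procedure that either makes progress or certifies flatness.

\begin{definition}
A probe is a finite procedure whose input is $a\in\Omega$ and numbers $L,\eta,r$ with $L\ge1$ and $0<Lr\le\eta\le1/2$. Either it succeeds, returning $b\in\Omega$ with
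\begin{equation}\label{eq:success}
\Phi(b)+\frac L2\|b-a\|^2\le\Phi(a)-\eta\,(r+\|b-a\|),
\end{equation}
or it fails. When $L\ge\mu$, it may fail only if $a$ is $(7\eta,r)$-flat.
\end{definition}

To the input of a probe we associate the quantities
\[
\nu=\eta r,\qquad\tau=\frac r\eta,\qquad\kappa=1+\frac{Hr^\theta}{\eta}.
\]
In Section \ref{sec:part}, $\nu$ will be the relaxation term, $\tau$ will decide when a probe gives up, and $\kappa$ will govern its cost. The algorithms never use $\kappa$.

\begin{mdframed}
\textbf{Algorithm 1. Universal Annealing Scheme}
\step{0} Choose $x_0\in\Omega$, $\epsilon\in(0,1)$ and a probe. Set $J:=1$.
\step{1} (Round $J$.) Set $L=2^J$, $a:=x_0$, and
\[
\eta_j=\frac{8^{j-J}\epsilon}{14},\qquad r_j=\frac{\epsilon^{2j}\eta_0}{L},\qquad j=0,\ldots,J .
\]
\step{2} (Stages.) For $j=0,\ldots,J$, call the probe repeatedly with input $(a,L,\eta_j,r_j)$, replacing $a$ by the returned point after each success. Stage $j$ ends at the first failure. If $j\ge1$, it also ends once $\lceil\epsilon^{-2}\rceil$ calls have been made in it.
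\step{3} If $\|s(a)\|\le\epsilon$, return $a$. Otherwise set $J:=J+1$ and go to Step 1.
\end{mdframed}

A success with a small radius reduces $\Phi$ very little, so A2 gives a poor bound on the length of the later stages. The following lemma bounds it by means of the previous stage.

\begin{lemma}\label{lem:cool}
Suppose that A3 holds, $L\ge\mu$, and $b_0$ is $(\eta',r')$-flat. Let $\eta>\eta'$, and suppose that \eqref{eq:success} holds with $(a,b)=(b_k,b_{k+1})$ for $k=0,\ldots,K-1$. Then $K<r'/r$.
\end{lemma}
\begin{proof}
Let $l_k=r+\|b_{k+1}-b_k\|$. Since $\Phi+\frac L2\|\cdot-b_k\|^2$ is convex, \eqref{eq:success} gives
\[
\Phi(b_k+t(b_{k+1}-b_k))\le\Phi(b_k)-t\eta l_k\quad\text{for all }t\in[0,1].
\]
If $Kr\ge r'$, there are $k<K$ and $t\in[0,1]$ with $l_0+\cdots+l_{k-1}+tl_k=r'$. The point $u=b_k+t(b_{k+1}-b_k)\in\Omega$ then satisfies $\|u-b_0\|\le r'$ and $\Phi(u)\le\Phi(b_0)-\eta r'$. This contradicts the flatness of $b_0$.
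\end{proof}

\begin{theorem}\label{thm:gen}
Suppose that A1--A3 hold, let $\epsilon\le1/(2H)$, and set $J_*=\lceil\max\{1/\theta,\log_2\mu\}\rceil$. Then Algorithm 1 returns a point satisfying \eqref{eq:goal} within $J_*$ rounds. It calls the probe at most
\[
J_*\left(196\cdot128^{J_*}\Delta\,\epsilon^{-2}+1+J_*\lceil\epsilon^{-2}\rceil\right)=\bigO(\epsilon^{-2})
\]
times, and every call has $\kappa\le15\cdot8^{J_*}H\epsilon^{-(1-\theta)}$.
\end{theorem}
\begin{proof}
All inputs are admissible, because $Lr_j\le\eta_0\le\eta_j\le\epsilon/14$. By \eqref{eq:success}, $\Phi(a)$ does not increase during a round, so $F(a)\le F(x_0)$ at all times. Each success in stage $0$ reduces $\Phi(a)$ by at least $\eta_0r_0$. Therefore this stage ends with a failure after at most
\[
\frac{\Delta}{\eta_0r_0}=196\cdot128^J\Delta\,\epsilon^{-2}
\]
successes.

Suppose that round $J=J_*$ is reached. Then $L\ge\mu$, so stage $0$ ends at a $(7\eta_0,r_0)$-flat point. Assume that stage $j<J$ ends at a $(7\eta_j,r_j)$-flat point. Since $\eta_{j+1}>7\eta_j$, Lemma \ref{lem:cool} shows that stage $j+1$ has fewer than $r_j/r_{j+1}=\epsilon^{-2}$ successes. Hence it ends with a failure, at a $(7\eta_{j+1},r_{j+1})$-flat point.

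By induction, the round ends at an $(\epsilon/2,r_J)$-flat point. Moreover, $r_J\le\epsilon^{2J}$ and $J\theta\ge1$, so $Hr_J^\theta\le H\epsilon^2\le\epsilon/2$. By Lemma \ref{lem:flat}, the algorithm stops. Adding the calls over all stages and rounds gives the first bound. The bound on $\kappa$ follows from $r_j\le\epsilon$ and $\eta_j\ge8^{-J_*}\epsilon/14$.
\end{proof}

\section{Particular Cases}\label{sec:part}

\subsection{A Nonmonotone Line Search Method}

Our first probe is a backtracking method with the constant relaxation term $\nu=\eta r$.

\begin{mdframed}
\textbf{Algorithm 2. Line Search Probe}
\step{0} Given $(a,L,\eta,r)$, set $y_0=a$ and $k:=0$.
\step{1} For $\alpha=2^{-\ell}/(4L)$, $\ell=0,1,\ldots$, compute
\[
y^+=\arg\min_{u\in\Omega}\ \Phi_{y_k}(u)+\frac{\|u-y_k\|^2}{2\alpha},
\]
until both of the following conditions hold:
\begin{align}
\Phi(y^+)&\le\Phi_{y_k}(y^+)+\frac{\|y^+-y_k\|^2}{2\alpha}+\nu,\label{eq:armijo}\\
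4\alpha\eta&\le\max\{r,\|y^+-y_k\|\}.\label{eq:guard}
\end{align}
Set $\alpha_k=\alpha$ and $y_{k+1}=y^+$.
\step{2} If $b=y_{k+1}$ satisfies \eqref{eq:success}, return it. If not, and $\alpha_0+\cdots+\alpha_k\ge\tau$, declare failure. Otherwise set $k:=k+1$ and go to Step 1.
\end{mdframed}

\begin{remark}\label{rem:pg}
If $\Omega=\R^n$, then $(y_k-y^+)/\alpha$ is a convex combination of the gradients at $y_k$, so its norm is at least $\|s(y_k)\|$. Within Algorithm 1, condition \eqref{eq:guard} is then automatic as long as $\|s(y_k)\|>\epsilon$. If also $m=1$, then $y^+=y_k-\alpha\nabla f_1(y_k)$ and \eqref{eq:armijo} becomes
\[
f_1(y^+)\le f_1(y_k)-\tfrac12\alpha\|\nabla f_1(y_k)\|^2+\nu .
\]
In this case, until an $\epsilon$-approximate critical point appears, stage $j$ is a run of Algorithm 1 of \cite{PG} with direction $-\nabla f_1/(4L)$, $\rho=\beta=1/2$, $m_k=0$ and $\nu_{k,\ell}=\eta_jr_j$. If the failed probes are deleted, a round is a single such run with piecewise constant $\{\nu_k\}$.
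\end{remark}

\begin{lemma}\label{lem:ls}
Suppose that A1 and A3 hold. Then Algorithm 2 is a probe, and it performs at most $\lceil8\kappa^{2/(1+\theta)}\rceil$ iterations.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:young} with $M=H$ and $\vartheta=\theta_i$ for each $i\in I$. Since $\nu\le1\le H$, the most restrictive exponent is $\theta$. By \eqref{eq:model}, condition \eqref{eq:armijo} therefore holds whenever
\[
2\alpha\le H^{-\frac2{1+\theta}}\nu^{\frac{1-\theta}{1+\theta}}=\tau\left(Hr^\theta/\eta\right)^{-\frac2{1+\theta}} .
\]
Condition \eqref{eq:guard} holds whenever $\alpha\le\tau/4$, and the first trial is $1/(4L)\ge\tau/4$. Hence
\begin{equation}\label{eq:alpha}
\alpha_k\ge\frac{\tau}{8}\,\kappa^{-\frac2{1+\theta}},
\end{equation}
which gives the bound on the number of iterations.

Now suppose that $L\ge\mu$ and that the probe fails, although some $u\in\Omega$ satisfies $\|u-a\|\le r$ and $\Phi(u)<\Phi(a)-7\nu$. Let $d_k=\|y_k-u\|$. We show by induction that $d_k\le r$, which is true for $k=0$. Assume that $d_k\le r$. The subproblem in Step 1 is strongly convex with modulus $1/\alpha_k$, so \eqref{eq:armijo} and \eqref{eq:model} give
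\[
\Phi(y_{k+1})\le\Phi_{y_k}(u)+\frac{d_k^2-d_{k+1}^2}{2\alpha_k}+\nu
\le\Phi(u)+\frac{d_k^2-d_{k+1}^2}{2\alpha_k}+\frac32\nu .
\]
Here we used $\mu d_k^2\le Lr^2\le\nu$. On the other hand, $y_{k+1}$ violates \eqref{eq:success} and $\|y_{k+1}-a\|\le r+d_{k+1}$. Thus
\[
\Phi(y_{k+1})>\Phi(a)-3\nu-\eta d_{k+1}-Ld_{k+1}^2 .
\]
Combining the two inequalities, and using $Lr^2\le\nu$ again, we obtain
\begin{equation}\label{eq:rec}
\frac{d_{k+1}^2-d_k^2}{2\alpha_k}<-\frac\nu2+\eta(d_{k+1}-r)+L(d_{k+1}^2-r^2).
\end{equation}
Suppose that $d_{k+1}>r$. Then \eqref{eq:guard} implies $d_k+d_{k+1}\ge4\alpha_k\eta$. Replacing $r$ by $d_k$ in the last two terms of \eqref{eq:rec} and dividing by $d_{k+1}^2-d_k^2>0$ gives
\[
\frac1{2\alpha_k}<\frac{\eta}{d_k+d_{k+1}}+L\le\frac1{4\alpha_k}+\frac1{4\alpha_k},
\]
which is impossible. So $d_{k+1}\le r$, and \eqref{eq:rec} yields $d_{k+1}^2<d_k^2-\alpha_k\nu$. Summing over all iterations, we get $\sum_k\alpha_k<r^2/\nu=\tau$. This contradicts the failure of the probe.
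\end{proof}

\begin{theorem}\label{thm:ls}
Suppose that A1--A3 hold and let $\epsilon\le1/(2H)$. With the line search probe, Algorithm 1 finds a point satisfying \eqref{eq:goal} in a total of
\[
\bigO\left(\epsilon^{-\frac{4}{1+\theta}}\right)
\]
iterations. Each iteration uses one Jacobian and $\bigO(\log(1/\epsilon))$ values of $F$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:gen} and Lemma \ref{lem:ls}, there are $\bigO(\epsilon^{-2})$ probes with $\bigO(\epsilon^{-2(1-\theta)/(1+\theta)})$ iterations each. Since $L\tau\ge(\epsilon^2/8)^{J_*}$, the bound on the number of trials follows from \eqref{eq:alpha}.
\end{proof}

\subsection{An Accelerated Method}

Our second probe applies the universal fast gradient method of \cite{N}, in a similar-triangles form (cf.\ \cite{GN}), to the minimization of
\[
\Psi(u)=\Phi(u)+\frac L2\|u-a\|^2\quad\text{over}\quad Q=\{u\in\Omega:\|u-a\|\le r\}.
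\]
It uses the convex model $\Psi_z(u)=\Phi_z(u)+\frac L2\|u-a\|^2-\frac L2\|u-z\|^2$. We include the analysis because $\Psi$ is of max type, and because the cost must be bounded even when $L<\mu$.

\begin{mdframed}
\textbf{Algorithm 3. Accelerated Probe}
\step{0} Given $(a,L,\eta,r)$, set $y_0=v_0=a$, $A_0=0$, $\alpha_{-1}=\tau/2$ and $k:=0$.
\step{1} For $\alpha=2^{1-\ell}\alpha_{k-1}$, $\ell=0,1,\ldots$, let $t\in(0,1]$ solve $A_kt^2=\alpha(1-t)$, set $z=(1-t)y_k+tv_k$, and compute
\[
v^+=\arg\min_{v\in Q}\ \Psi_z(v)+\frac{t}{2\alpha}\|v-v_k\|^2,\qquad y^+=(1-t)y_k+tv^+,
\]
until
\begin{equation}\label{eq:acctest}
\Psi(y^+)\le\Psi_z(y^+)+\frac{\|y^+-z\|^2}{2\alpha}+t\nu .
\end{equation}
Set $(\alpha_k,t_k,y_{k+1},v_{k+1},A_{k+1})=(\alpha,t,y^+,v^+,\alpha/t^2)$.
\step{2} If $A_{k+1}<\tau$, set $k:=k+1$ and go to Step 1. Otherwise return $b=y_{k+1}$ if it satisfies \eqref{eq:success}, and declare failure if it does not.
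\end{mdframed}

\begin{lemma}\label{lem:acc}
Suppose that A1 and A3 hold. Then Algorithm 3 is a probe, and it uses at most $C\kappa^{2/(1+3\theta)}$ evaluations, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Note that $A_k=(1-t_k)A_{k+1}$. Let $q=\frac{1-\theta}{1+\theta}$ and $c=\tau\kappa^{-2/(1+\theta)}$. With $d=\|y^+-z\|\le2r\le1$, it follows from \eqref{eq:model} and $Lr\le\eta$ that
\[
\Psi(y^+)-\Psi_z(y^+)\le Hd^{1+\theta}+\frac L2d^2\le\kappa\eta r^{-\theta}d^{1+\theta}.
\]
By Lemma \ref{lem:young}, condition \eqref{eq:acctest} holds whenever $2\alpha\le ct^q$. Since $\alpha/t\to0$ as $\alpha\to0$, Step 1 terminates. We claim that
\begin{equation}\label{eq:inv}
4\alpha_k\ge ct_k^q\quad\text{for all }k .
\end{equation}
If the trial $2\alpha_k$ was rejected, this holds because $t$ is nondecreasing in $\alpha$. If the first trial was accepted and $k=0$, then $\alpha_0=\tau\ge c$. If it was accepted and $k\ge1$, then $\alpha_k=2\alpha_{k-1}$ and $t_k^2=\alpha_k/A_{k+1}\le2t_{k-1}^2$, so \eqref{eq:inv} follows by induction.

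Let $p=\frac1{2-q}=\frac{1+\theta}{1+3\theta}\in[\frac12,1)$. Substituting $\alpha_k=A_{k+1}t_k^2$ in \eqref{eq:inv} gives $A_{k+1}^pt_k\ge(c/4)^p$. Hence
\[
A_{k+1}^p-A_k^p=A_{k+1}^p\bigl(1-(1-t_k)^p\bigr)\ge pA_{k+1}^pt_k\ge\frac{\tau^p}{8}\,\kappa^{-\frac2{1+3\theta}} .
\]
The number of iterations is therefore $K\le\lceil8\kappa^{2/(1+3\theta)}\rceil$.

The total number of trials is $2K+\log_2(\alpha_{-1}/\alpha_{K-1})$. By \eqref{eq:inv}, $4\alpha_k\ge\tau\kappa^{-2}t_k$. If $t_k\le1/2$, then also $\alpha_k\le2A_kt_k^2\le2\tau t_k^2$. Thus $t_k\ge\kappa^{-2}/8$ in all cases, and so $\alpha_k\ge\tau\kappa^{-4}/32$. There are at most $2K+4+4\log_2\kappa$ trials, each with two evaluations, which proves the bound on the cost.

Finally, let $L\ge\mu$, so that $\Psi_z\le\Psi$ on $Q$, and fix $u\in Q$. We have $y_{k+1}-z=t_k(v_{k+1}-v_k)$. By \eqref{eq:acctest}, the convexity of $\Psi_z$ and the strong convexity of the subproblem,
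\[
\Psi(y_{k+1})\le(1-t_k)\Psi(y_k)+t_k(\Psi(u)+\nu)+\frac{\|u-v_k\|^2-\|u-v_{k+1}\|^2}{2A_{k+1}} .
\]
Thus $A_k(\Psi(y_k)-\Psi(u)-\nu)+\frac12\|u-v_k\|^2$ is nonincreasing in $k$. Since $A_K\ge\tau$,
\[
\Psi(y_K)\le\Psi(u)+\nu+\frac{r^2}{2\tau}\le\Phi(u)+2\nu .
\]
If $a$ is not $(7\eta,r)$-flat, it follows that $\Psi(y_K)<\Phi(a)-5\nu$. As $\|y_K-a\|\le r$, the point $y_K$ then satisfies \eqref{eq:success}.
\end{proof}

Combining Theorem \ref{thm:gen} and Lemma \ref{lem:acc}, we obtain the following bound.

\begin{theorem}\label{thm:acc}
Suppose that A1--A3 hold and let $\epsilon\le1/(2H)$. With the accelerated probe, Algorithm 1 finds a point satisfying \eqref{eq:goal} using
\[
\bigO\left(\epsilon^{-2-\frac{2(1-\theta)}{1+3\theta}}\right)=\bigO\left(\epsilon^{-\frac{4(1+\theta)}{1+3\theta}}\right)
\]
evaluations.
\end{theorem}

\section{Lower Complexity Bounds}\label{sec:low}

\subsection{Line Searches with Bounded Total Relaxation}

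Fix $\rho\in(0,1/2]$ and $\bar\alpha\in(0,1]$. By a \emph{backtracking run} on $f$ we mean a sequence $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$, where $\alpha_k$ is the first accepted trial among $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\ldots$. We require only that the accepted step satisfies
\begin{equation}\label{eq:relaxed}
f(x_{k+1})\le f(x_k)-\rho\alpha_k\|\nabla f(x_k)\|^2+\nu_k,\qquad\nu_k\ge0,
\end{equation}
and that a trial satisfying this inequality with $\nu_k=0$ is never rejected. When $f_1=\cdots=f_m=f$ and $\Omega=\R^n$, this covers the method of \cite{PG} with direction $\bar\alpha s(x_k)$, $\beta=1/2$, and arbitrary choices of $\nu_{k,\ell}$ and $m_k$.

The example below is a narrow sloping valley, a smooth relative of the function studied in \cite{AO}. A parity argument keeps every run away from the floor of the valley.

\begin{theorem}\label{thm:budget}
Let $\theta\in(0,1]$, $S\ge0$ and $\epsilon\in(0,1/4]$. There are a convex function $f:\R^2\to\R$, whose gradient is $\theta$-H\"older continuous with constant $1$, and a point $x_0$ with $f(x_0)-\inf f\le2$, such that every backtracking run with $\|\nabla f(x_T)\|\le\epsilon$ and $\sum_{k<T}\nu_k\le S$ has
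\[
T\ge c\,(1+S)^{-\frac1\theta}\,\epsilon^{-\left(1+\frac1\theta\right)} .
\]
Here $c>0$ depends only on $\rho$ and $\theta$.
\end{theorem}
\begin{proof}
Let $\sigma=2\epsilon$, and let $B$ be the least power of two with $B\ge32(1+S)/\rho$. Choose $h$ with $(4B\sigma)^{1/\theta}\le h<2(4B\sigma)^{1/\theta}$ such that $\alpha_*=2h/\sigma$ equals $\bar\alpha$ times an integer power of two. Define $f(y,z)=w(y)+\phi(z)$ as follows.
\begin{itemize}
\item The function $w$ is even, $w'(0)=0$, $w'(h)=\sigma$, $w'=B\sigma$ on $[2h,\infty)$, and $w'$ is affine on $[0,h]$ and on $[h,2h]$.
\item We have $\phi'=-\sigma$ on $(-\infty,1+1/\sigma]$ and $\phi'=0$ on $[2+1/\sigma,\infty)$, and $\phi'$ is affine in between.
\end{itemize}
Both functions are convex. The H\"older constants of $w'$ and $\phi'$ are at most $2B\sigma h^{-\theta}\le1/2$ and $\sigma\le1/2$, respectively. Take $x_0=(h,0)$ if $\alpha_*\le\bar\alpha$, and $x_0=(0,0)$ otherwise. In both cases $f(x_0)-\inf f\le1+\frac32\sigma+\frac14\sigma^2\le2$.

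Write $x_k=(y_k,z_k)$, and let $K$ be the first index with $z_K>1/\sigma$. Then $K\le T$. For $k<K$, all trial points lie in the region where $\phi'=-\sigma$. In particular,
\begin{equation}\label{eq:time}
\sigma^2\sum_{k<K}\alpha_k>1 .
\end{equation}
We claim that $K\alpha_*\sigma^2\ge1/2$. This follows from \eqref{eq:time} if $\alpha_*>\bar\alpha$, so assume that $\alpha_*\le\bar\alpha$.

We first show by induction that $y_k$ is an odd multiple of $h$ for all $k\le K$. If $|y_k|=h$, the trial $\alpha_*$ maps $y_k$ to $-y_k$ and reduces $f$ by $\alpha_*\sigma^2=\frac12\alpha_*\|\nabla f(x_k)\|^2$. It cannot be rejected, so $\alpha_k$ is an integer multiple of $\alpha_*$. If $|y_k|\ge3h$, the trial $\alpha=\alpha_*/B$ moves $y_k$ by $2h$ towards zero. It reduces $w$ by at least $B\sigma h=\frac12\alpha B^2\sigma^2$ and $\phi$ by $\alpha\sigma^2$. It cannot be rejected either, so $\alpha_k$ is an integer multiple of $\alpha_*/B$. In both cases $y_{k+1}-y_k$ is an even multiple of $h$.

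The steps with $k<K$ are therefore of three kinds.
\begin{itemize}
\item[(a)] $|y_k|=h$ and $\alpha_k=\alpha_*$.
\item[(b)] $|y_k|=h$ and $\alpha_k=j\alpha_*$ with $j\ge2$. Then $|y_{k+1}|=(2j-1)h$, and $w$ increases by at least $B\sigma(2j-3)h\ge B\sigma^2\alpha_k/4$. Hence $\nu_k\ge(B/4-1)\sigma^2\alpha_k\ge B\sigma^2\alpha_k/8$.
\item[(c)] $|y_k|\ge3h$. Then $\|\nabla f(x_k)\|\ge B\sigma$. Summing \eqref{eq:relaxed} over $k<K$ shows that these step sizes add up to at most $(2+S)/(\rho B^2\sigma^2)$.
\end{itemize}
By \eqref{eq:time} and the choice of $B$,
\[
1<K\alpha_*\sigma^2+\frac{8S}{B}+\frac{2+S}{\rho B^2}\le K\alpha_*\sigma^2+\frac12 ,
\]
which proves the claim. Thus $T\ge1/(4h\sigma)\ge\frac18(4B)^{-1/\theta}\sigma^{-1-1/\theta}$. Since $B\le64(1+S)/\rho$, the result follows.
\end{proof}

\begin{remark}
By the estimates in \cite{PG}, the number $S$ can be taken independent of $\epsilon$ for the monotone rule, the average-type rule, and the Metropolis-based rule with fixed parameters, $\gamma>1$ and $\tau_k=1/\ln(k+1)$. So the order $\epsilon^{-(1+1/\theta)}$ is sharp for all of them. The lower bound also holds for the max-type rule of \cite{GLL} with memory $M$. Indeed, take $S=M$ in the construction. While all steps are of kind (a), we have $\nu_k\le M\alpha_*\sigma^2$, which excludes a step of kind (b).

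There is no conflict with the convex bound in \cite{MIY}. That bound depends on the distance from $x_0$ to the solutions, which is at least $1/(2\epsilon)$ here.
\end{remark}

\subsection{Arbitrary Deterministic First-Order Methods}

We now show that Theorem \ref{thm:acc} cannot be improved. The construction places a smoothed maximum, as in \cite{GuN}, in each link of a nonconvex chain of the type used in \cite{C1,C2}. A single norm constraint couples the links, so that the H\"older constant of the convex part does not grow with their number.

Fix integers $K\ge1$ and $N\ge4$, and let $\delta=1/(2N)$. Order the coordinates $z_{b,i}$ of $z\in\R^{KN}$ lexicographically, where $1\le b\le K$ and $1\le i\le N$. Write $t_b=z_{b,N}$ and $t_0=1$, and define
\[
D_{b,i}(z)=t_{b-1}-\sqrt N z_{b,i}-\delta i\quad(i<N),\qquad D_{b,N}(z)=t_{b-1}-2t_b-\delta N .
\]
For $w\in\R^{KN}$, let $W_b=\sum_iw_{b,i}$ and $W=(W_1,\ldots,W_K)$. Set $p(t)=\max\{0,\min\{t,1-t\}\}$ and
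\begin{equation}\label{eq:G}
G(z)=\max_{w\ge0,\ \|W\|\le1}\left\{w^TD(z)-\frac\delta2\|w\|^2\right\}+\sum_{b=1}^K\int_{t_b}^{\infty}p(t)\,dt .
\end{equation}

\begin{lemma}\label{lem:chain}
The function $G$ has the following properties.
\begin{itemize}
\item[(a)] $G+\frac12\|\cdot\|^2$ is convex, $G\ge0$, and $G(0)\le1+K/4$.
\item[(b)] $\nabla G$ is $\theta$-H\"older continuous with constant $8N^{(1+3\theta)/2}+K^{(1-\theta)/2}$.
\item[(c)] If $z_{b,i}$ and all later coordinates of $z$ vanish, then all coordinates of $\nabla G(z)$ after $(b,i)$ vanish.
\item[(d)] If $t_K=0$, then $\|\nabla G(z)\|>1/50$.
\end{itemize}
\end{lemma}
\begin{proof}
The maximizer $w$ in \eqref{eq:G} is the projection of $D(z)/\delta$ onto a closed convex subset of the unit ball. With $W_{K+1}=0$, the gradient $g=\nabla G(z)$ is given by
\begin{equation}\label{eq:grad}
g_{b,i}=-\sqrt Nw_{b,i}\quad(i<N),\qquad g_{b,N}=W_{b+1}-2w_{b,N}-p(t_b).
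\end{equation}

(a) The maximum in \eqref{eq:G} is convex and nonnegative. At $z=0$ it is at most $1$, because $D_{1,i}(0)\le1$ and $D_{b,i}(0)<0$ for $b\ge2$. The function $p$ is nonnegative and $1$-Lipschitz, with integral $1/4$.

(b) The linear part of $D$ is a sum of two maps of norm at most $\sqrt N$. So the gradient of the maximum is bounded by $2\sqrt N$ and is Lipschitz with constant $4N/\delta=8N^2$. With $d=\|z-z'\|$, we get
\[
\|\nabla G(z)-\nabla G(z')\|\le\min\{8N^2d,4\sqrt N\}+\min\{d,\sqrt K\}.
\]
It remains to use $\min\{u,v\}\le u^\theta v^{1-\theta}$.

(c) For $b'>b$ we have $D_{b',j}(z)<0$, so $w_{b',j}=0$ for all $j$. For $j>i$ we have $D_{b,j}(z)\le D_{b,i}(z)-\delta$. If $w_{b,j}>0$, then moving mass from $w_{b,j}$ to $w_{b,i}$ preserves feasibility. It increases the objective in \eqref{eq:G} at a rate of at least $\delta(1-w_{b,i}+w_{b,j})>0$. Hence $w_{b,j}=0$, and the statement follows from \eqref{eq:grad} and $p(0)=0$.

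(d) Suppose that $\|g\|\le1/50$, and let $e_b=\sum_{i<N}w_{b,i}$. By \eqref{eq:grad} and the Cauchy--Schwarz inequality, $\|e\|\le\|g\|$. Thus the numbers
\[
\xi_b=2e_b-g_{b,N}=2W_b-W_{b+1}+p(t_b)
\]
satisfy $\|\xi\|\le3/50$. Since $p\ge0$, we have $0\le2W_b\le W_{b+1}+|\xi_b|$. It follows that $\|W\|\le3/50$, and then that $p(t_b)\le6/50<1/8$. In particular, no $t_b$ lies in $[1/8,7/8]$.

The constraint $\|W\|\le1$ is inactive, so $D_{b,N}(z)\le\delta w_{b,N}\le1/8$. This means that $2t_b\ge t_{b-1}-5/8$. Hence $t_{b-1}>7/8$ implies $t_b>1/8$, and therefore $t_b>7/8$. Since $t_0=1$, we conclude that $t_K>7/8$.
\end{proof}

A deterministic first-order method chooses each evaluation point as a function of the previous evaluations. We count its output as its last evaluation point.

\begin{theorem}\label{thm:oracle}
Let $m\ge1$, $\theta_1,\ldots,\theta_m\in(0,1]$ and $\epsilon\in(0,1/200]$. For every deterministic first-order method there is an unconstrained problem satisfying A1--A3, with $x_0=0$, $\mu=1$, $H_i\le202$ and $f_i(x_0)-f_i^*\le5$, on which the method needs at least
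\[
(200\,\epsilon)^{-\frac{4(1+\theta)}{1+3\theta}}
\]
evaluations to find a point satisfying \eqref{eq:goal}.
\end{theorem}
\begin{proof}
Assume without loss of generality that $\theta_1=\theta$. Let
\[
\lambda=200\epsilon,\qquad K=\lfloor\lambda^{-2}\rfloor,\qquad N=\bigl\lceil4\lambda^{-\frac{2(1-\theta)}{1+3\theta}}\bigr\rceil,\qquad T=KN\ge\lambda^{-\frac{4(1+\theta)}{1+3\theta}} .
\]
For a matrix $V\in\R^{2T\times T}$ with orthonormal columns $v_1,\ldots,v_T$, define $f(x)=\lambda^2G(V^Tx/\lambda)$. By Lemma \ref{lem:chain}, the function $f+\frac12\|\cdot\|^2$ is convex and $f(0)-\inf f\le2$. The H\"older constant of $\nabla f$ is at most
\[
\lambda^{1-\theta}\left(8N^{\frac{1+3\theta}{2}}+K^{\frac{1-\theta}{2}}\right)\le201 .
\]
Moreover, $\|\nabla f(x)\|>4\epsilon$ whenever $x$ is orthogonal to $v_T$.

If $m=1$, take $f_1=f$. If $m\ge2$, add a variable $y\in\R$ and take
\[
f_1(x,y)=f(x)+\pi(y),\qquad f_i(x,y)=-\pi(y)\quad(i\ge2),
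\]
where $\pi(0)=0$ and $\pi'(y)=4\epsilon\max\{0,1-\operatorname{dist}(y,[0,1/\epsilon])\}$. Since $|\pi|\le4+2\epsilon$, $\pi\ge-2\epsilon$, and $\pi'$ is H\"older continuous with constant $4\epsilon$ for every exponent in $(0,1]$, the stated bounds on the data hold.

The condition $F(x,y)\le F(0,0)$ forces $0\le\pi(y)\le2$, and hence $\pi'(y)=4\epsilon$. If in addition $\|\nabla f(x)\|>4\epsilon$, then
\[
\|s(x,y)\|^2\ge16\epsilon^2\min_{\omega\in[0,1]}\left\{\omega^2+(2\omega-1)^2\right\}=\frac{16}{5}\epsilon^2>\epsilon^2 .
\]
So, for every $m$, condition \eqref{eq:goal} fails at all points whose $x$-part is orthogonal to $v_T$.

It remains to choose $V$, which we do by the resisting oracle argument of \cite{C1}. When the method selects its $k$th point, $k\le T$, choose a unit vector $v_k\in\R^{2T}$ orthogonal to $v_1,\ldots,v_{k-1}$ and to the $x$-parts of the first $k$ points. At the $k$th point, the coordinates $k,\ldots,T$ of $V^Tx$ then vanish. By Lemma \ref{lem:chain}(c), the evaluation at that point is determined by $v_1,\ldots,v_k$. Hence all answers are consistent with the final matrix $V$. The $x$-parts of the first $T$ points are orthogonal to $v_T$, so none of these points satisfies \eqref{eq:goal}.
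\end{proof}

\section{Conclusion}

On weakly convex problems with H\"older continuous gradients, the relaxation terms of a nonmonotone line search can lower the order of its complexity. With bounded total relaxation, the exponent $1+1/\theta$ of \cite{PG} is sharp. Starting with large terms and cooling them in stages reduces it to $4/(1+\theta)$. Acceleration reduces it further to $4(1+\theta)/(1+3\theta)$, which is optimal for problem \eqref{eq:goal} among deterministic first-order methods. Neither method needs $\mu$, $H_i$ or $\theta_i$.

These results concern the order in $\epsilon$. The constants in Theorem \ref{thm:gen} grow exponentially with $1/\theta$, and we have not tried to optimize them or to test the methods numerically. We do not know whether $4/(1+\theta)$ is the best exponent attainable for one objective by a step-size rule alone.

\end{document}
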